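# Minimum Input Sets for Sign Controllability of Diffusively-Coupled Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the smallest number $\gamma$ of external input nodes, each attached to one state node, that make a connected undirected Laplacian network controllable for all edge weights of prescribed signs. Park et al. minimized the number of inputs under a sufficient condition, strong sign controllability, on certain chains of paths and cycles. We first replace that condition by a necessary and sufficient one, valid for every connected graph and every sign pattern. Next, we prove that the treewidth of the graph is at most $16\gamma$. As a result, a minimum input set of any such network with $n$ state nodes can be found in time $f(\gamma)\,n$, where $f$ is a computable function. The running time is also linear on every class of bounded treewidth. Finally, deciding whether $\gamma\le k$ is $\Sigma_2^p$-complete when $k$ is part of the input, even if all signs are positive.

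## I. Introduction

The edge weights of a network are often unknown, so its controllability must be decided from qualitative data. When only the zero/non-zero pattern is known, *structural controllability* [3] concerns almost all weights and *strong structural controllability* [4] concerns all weights. With unrestricted diagonal entries, the latter is characterized by zero forcing sets [5].

When the signs are also known, the corresponding notion is *sign controllability* [6], [7]. Exact conditions are available for some classes of sign patterns whose entries vary independently [7], [8], and signed zero forcing gives sufficient conditions [10], [11]. In a diffusively-coupled network the entries are not independent, because the matrix is symmetric and has zero row sums. For positive weights this model has been studied through distance bounds, but these certify full controllability only for zero forcing sets [12].

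For the minimum input problem, Park et al. [1] introduced *strong sign controllability*, a sufficient condition expressed by dedicated nodes. Their main result [1, Theorem 4] concerns a sym-pactus, which is a chain of paths and cycles. It assumes a single bridge edge between consecutive components and no branching at the path components. It then gives a minimum input set of size $c+1$, where $c$ is the number of cycles. The approach is continued in [2]. Strong sign controllability is equivalent to zero forcing, for which more is known. The zero forcing number can be computed on cacti [13]. It is at least the treewidth [14], [16], and it can be computed in linear time when the treewidth is bounded [14], [15]. None of these results uses the signs, and the resulting input sets can be far from minimum for sign controllability.

### A. Research Flow

We first extend dedicated nodes to *dedicated sets* and determine which sign vectors belong to eigenvectors of the network. This gives an exact condition for sign controllability. Its local part is the balance condition familiar from $\mathcal L$-matrices [7], [9], and its global part accounts for the zero row sums. We then show that a graph of large treewidth has an uncontrollable mode for some admissible weights, wherever a few inputs are placed. This step uses havens [17], the uncrossing technique of graph minor theory [25], and a path version of a lemma of Lovász [18]. Together with the general algorithms of [19], [20], these two results solve the minimum input problem.

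### B. Contributions

All results concern connected undirected networks in which each input acts on one state node.

- We give a necessary and sufficient graph condition for sign controllability of Laplacian dynamics with arbitrary edge signs (Theorem 3). The condition of [1] is exactly the case in which no sign is known (Corollary 2).
- We prove that the treewidth is at most $16\gamma$ for every sign pattern (Theorem 4). This does not follow from the bound for zero forcing. There are sym-pacti with $c$ cycles on which two inputs suffice while zero forcing needs at least $c+1$.
- We find a minimum input set in time $f(w)\,n\le f(16\gamma)\,n$, where $w$ is the treewidth (Theorem 5). This covers the graphs of [1, Theorem 4] and all sym-pacti with boundedly many bridge edges between consecutive components. Any subset of the signs may be prescribed.
- We show that the general problem is $\Sigma_2^p$-complete, even for positive signs (Theorem 6).

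### C. Paper organization

Section II formulates the problem. Section III gives the exact condition, and Section IV treats minimum input sets. Examples and conclusions follow in Sections V and VI.

## II. Preliminaries and Problem Formulations

Let $G=(V,E)$ be a connected simple graph on $n$ state nodes, with dynamics
$$\dot x_i=-\sum_{j:\,ij\in E}a_{ij}(x_i-x_j)+b_iu_i,\qquad a_{ij}=a_{ji}\ne0.\tag{1}$$
The *input set* is $S=\{i:b_i\ne0\}$, which we assume nonempty. Each node of $S$ has its own external input. We write (1) as $\dot x=-Kx+Bu$, where $(Kx)_i=\sum_j a_{ij}(x_i-x_j)$. Since $K$ is symmetric, the Popov–Belevitch–Hautus (PBH) test says that (1) is uncontrollable if and only if some real eigenvector of $K$ vanishes on $S$.

**Definition 1** (Sign controllability). A *sign pattern* is a map $\sigma:E\to\{-1,1\}$. Weights are *admissible* if $\operatorname{sign}a_{ij}=\sigma_{ij}$ on every edge. The set $S$ is *sign controlling* (SC) if (1) is controllable for all admissible weights. If $\sigma$ is prescribed on only some edges, $S$ is SC if it is SC for every completion of $\sigma$. The minimum size of an SC set is $\gamma=\gamma(G,\sigma)$.

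Thus the edge weights vary and the diagonal of $K$ follows them, as in (1). The entrywise sign class used in [1] also lets the diagonal vary independently. Remark 2 treats that variant for a free or a negative diagonal.

For $A\subseteq V$, let $\partial A$ be the set of nodes outside $A$ with a neighbor in $A$, and put $d(A)=|\partial A|$.

**Definition 2** (Strong sign controllability [1, Corollary 1]). A node of $\partial\alpha$ is a *dedicated node* of $\alpha$ if it has exactly one neighbor in $\alpha$. The set $S$ is *strongly sign controlling* (SSC) if every nonempty $\alpha\subseteq V\setminus S$ has a dedicated node.

Nonempty sets without a dedicated node are known as forts, and the SSC sets are the zero forcing sets [21]. We write $Z(G)$ for their minimum size.

**Definition 3** (Sym-pactus [1]). A *sym-pactus* consists of disjoint components $G_1,\dots,G_m$, each a path or a cycle, and a nonempty matching of *bridge edges* between $G_i$ and $G_{i+1}$ for each $i<m$.

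We use two known results on the treewidth $\operatorname{tw}(G)$.

**Theorem 1** [17]. *If $\operatorname{tw}(G)\ge\theta$, one can assign to each $Y\subseteq V$ with $|Y|\le\theta$ the node set $\beta(Y)$ of a component of $G-Y$, so that any two assigned sets intersect or are joined by an edge.*

The map $\beta$ is called a haven.

**Theorem 2** [19], [20]. *There is a computable $f_1$ such that, in time $f_1(w)\,n$, one can find a tree decomposition of width at most $w$ or report that none exists. Let $\Phi(S)$ be a fixed monadic second-order formula on edge-labeled graphs, with quantifiers over nodes, edges and sets of these. Given such a decomposition, a smallest node set satisfying $\Phi$ can be found in time $f_2(w)\,n$, for a computable $f_2$.*

## III. Sign Controllable Graphs

Fix a sign pattern $\sigma$. A *mode* is a pair $(s,\tau)$ with $s\in\{-1,0,1\}^V\setminus\{0\}$ and $\tau\in\{-1,0,1\}$. It records the signs of a possible eigenvector and eigenvalue of $K$.

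A node $i$ with $s_i=0$ is a *zero node*. A *domain* is a component of the subgraph induced by $\{i:s_i=1\}$ or by $\{i:s_i=-1\}$, that is, a strong nodal domain of $s$. The sign of a domain $C$ is denoted by $s_C$. The *cells* of $s$ are its domains and its individual zero nodes.

**Definition 4** (Dedicated set). Let $W$ be a union of cells. The *terms* of $W$ are the numbers
$$\sigma_{ij}(s_i-s_j)\quad(ij\in E,\ i\in W,\ j\notin W),\qquad -\tau s_i\quad(i\in W).$$
The set $W$ is a *dedicated set* of $(s,\tau)$ if some term is nonzero and no two terms have opposite signs. A zero node $i$ is *balanced* if $\{i\}$ is not dedicated. Equivalently, the numbers $\sigma_{ij}s_j$, $ij\in E$, either all vanish or include both signs.

A dedicated node of the support of $s$ forms a dedicated set with exactly one nonzero term.

To test for dedicated sets, we define a directed multigraph $D(s,\tau)$ on the cells and one extra vertex $o$.

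- Each edge $ij$ with $\sigma_{ij}(s_i-s_j)>0$ gives an arc from the cell of $i$ to the cell of $j$.
- Each domain $C$ gives an arc $o\to C$ if $\tau s_C>0$, and an arc $C\to o$ if $\tau s_C<0$.

**Lemma 1.** *A mode has no dedicated set if and only if every arc of $D(s,\tau)$ lies on a directed cycle.*

*Proof.* A union of cells has a positive term exactly when an arc leaves it, and a negative term exactly when an arc enters it. Every cut of $D(s,\tau)$ has a side that avoids $o$. Hence a dedicated set exists exactly when some cut is crossed in precisely one direction. An arc in such a cut lies on no directed cycle. Conversely, if an arc lies on no directed cycle, the vertices reachable from its head define such a cut. ∎

**Theorem 3.** *A mode $(s,\tau)$ has no dedicated set if and only if there are admissible weights, a vector $x$ and a real number $\lambda$ with*
$$Kx=\lambda x,\qquad \operatorname{sign}x=s,\qquad\operatorname{sign}\lambda=\tau .$$
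*Consequently, $S$ is SC if and only if every mode with $s|_S=0$ has a dedicated set.*

*Proof.* For the *if* part of the first statement, sum the equations $Kx=\lambda x$ over a union of cells $W$. The edges inside $W$ cancel, so
$$\sum_{ij\in E,\ i\in W,\ j\notin W}a_{ij}(x_i-x_j)-\sum_{i\in W}\lambda x_i=0.$$
On an edge leaving $W$, either $s_i\neq s_j$ or $x_i=x_j=0$. The summands therefore have the same signs as the terms of $W$, and $W$ is not dedicated.

For the *only if* part, use Lemma 1 to choose a directed cycle through each arc. The sum of the unit flows around these cycles is a circulation that is positive on every arc. For an edge $ij$ with $s_i\ne s_j$, let $\varphi_{ij}=-\varphi_{ji}$ be its flow from $i$ to $j$. This number has the sign of $\sigma_{ij}(s_i-s_j)$. Put
$$g_i=\sum_{j:\ ij\in E,\ s_j\ne s_i}\varphi_{ij}.$$
By flow conservation, $g_i=0$ at each zero node, and $g(C)=\sum_{i\in C}g_i$ has sign $\tau s_C$ for each domain $C$.

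We take $\lambda=\tau$ and set $x_i=0$ at the zero nodes. For a domain $C$, define
$$\mu_C=\frac{g(C)}{\tau|C|}\ \text{ if }\tau\ne0,\qquad \mu_C=s_C\ \text{ if }\tau=0.$$
Then $\mu_C$ has sign $s_C$, and $h=\tau\mu_C\mathbf 1-g|_C$ is orthogonal to $\mathbf 1$.

Choose admissible weights inside $C$ for which the Laplacian $K_C$ of $G[C]$ has rank $|C|-1$. Such weights exist because a principal cofactor of $K_C$ is the spanning tree polynomial of the connected graph $G[C]$, and a nonzero polynomial cannot vanish on an open orthant. Thus $K_C$ is invertible on $\mathbf 1^\perp$. For small $\varepsilon>0$, the equation
$$(K_C-\varepsilon\tau I)y=h$$
has a solution $y\in\mathbf 1^\perp$ that stays bounded as $\varepsilon\to0$. Fix $\varepsilon$ so small that every entry of $x|_C=\mu_C\mathbf 1+\varepsilon y$ has sign $s_C$, and divide the weights inside $C$ by $\varepsilon$. Then
$$\varepsilon^{-1}K_C\,x|_C+g|_C=K_Cy+g|_C=\tau\,x|_C.\tag{2}$$

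Do this for every domain. On an edge with $s_i\ne s_j$, set $a_{ij}=\varphi_{ij}/(x_i-x_j)$. This weight is symmetric and has sign $\sigma_{ij}$. On edges between zero nodes, take any admissible weights. Now $Kx=\tau x$ holds on the domains by (2), and at the zero nodes because $g_i=0$.

The last statement of the theorem follows from the PBH test. ∎

The next lemma is our main way of producing modes without a dedicated set.

**Lemma 2.** *Suppose that every zero node of $s$ is balanced. Suppose also that every domain is joined to a domain of the opposite sign, either by a positive edge or by two positive edges through a zero node. Then $(s,1)$ has no dedicated set.*

*Proof.* In $D(s,1)$, positive edges are directed toward smaller values of $s$. The vertex $o$ has an arc to each positive domain and an arc from each negative domain. Hence every domain lies on a directed cycle through $o$. A balanced zero node that meets an arc has an arc from a domain and an arc to a domain. All arcs therefore lie in the strong component of $o$, and Lemma 1 applies. ∎

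**Corollary 1.** *Let all edges be positive. Then $S$ fails to be SC if and only if there is a nonzero $s\in\{-1,0,1\}^V$ with $s|_S=0$ whose zero nodes are all balanced.*

*Proof.* Necessity follows from Theorem 3. For sufficiency, each domain has a neighbor outside it, since $G$ is connected and $S\neq\emptyset$. This neighbor either has the opposite sign or is a balanced zero node, which then has a neighbor of the opposite sign. Apply Lemma 2 and Theorem 3. ∎

**Corollary 2.** *The set $S$ is SSC if and only if it is SC for every sign pattern. In particular, $\gamma\le Z(G)$, with equality when no sign is prescribed.*

*Proof.* If $S$ is SSC, the support of every mode vanishing on $S$ has a dedicated node, and Theorem 3 applies.

Conversely, let $\alpha\subseteq V\setminus S$ be nonempty with no dedicated node. If some component of $G[\alpha]$ itself has no dedicated node, replace $\alpha$ by that component and put $\tau=0$. Otherwise put $\tau=1$. Form a multigraph $\Omega$ on the components of $G[\alpha]$ and the nodes of $\partial\alpha$, using the edges between $\alpha$ and $\partial\alpha$. If $\tau=1$, also join a vertex $o$ to every component.

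The multigraph $\Omega$ is connected. Each node of $\partial\alpha$ has at least two edges into $\alpha$, so each of these edges lies on a cycle of length two or four. If $\tau=1$, each component has a dedicated node, which must also be adjacent to another component. So the edges at $o$ lie on cycles too.

By Robbins' theorem [22], a connected multigraph without cut edges has a strongly connected orientation. Fix one for $\Omega$, and let $s$ vanish outside $\alpha$. Choose $s=\pm1$ on each component, and then $\sigma$ on the edges between $\alpha$ and $\partial\alpha$, so that the arcs of $D(s,\tau)$ are those of this orientation. The other signs are arbitrary. By Lemma 1 and Theorem 3, $S$ is not SC for $\sigma$. ∎

## IV. Sign Controllable Graphs with Minimum External Input Nodes

### A. The number of inputs bounds the treewidth

Given few inputs in a graph of large treewidth, we will construct a mode that satisfies Lemma 2. It will be supported on a connected set $H$ avoiding $S$. The difficulty is to balance all nodes of $\partial H$ while giving every domain a positive edge to an opposite domain.

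The first lemma provides the balancing. It is a path version of Lovász's theorem on forests of representatives [18]. An $X$–$R$ path meets $X$ only in its first node and $R$ only in its last.

**Lemma 3.** *Let $X$ and $R$ be disjoint node sets of a graph $\Gamma$. Suppose that $X$ is the only set of at most $|X|$ nodes meeting every $X$–$R$ path. Then there are disjoint connected sets $Q_r\ni r$ $(r\in R)$ in $\Gamma-X$, and neighbors $v_p,v_p'\in\bigcup_rQ_r$ of each $p\in X$, with the following property. The multigraph on $R$ that has, for each $p$, an edge joining the indices of the sets containing $v_p$ and $v'_p$ is a forest.*

*Proof.* We use induction on $|X|$. If $X=\emptyset$, take $Q_r=\{r\}$.

Otherwise fix $p\in X$, and temporarily add a node $p'$ with the same neighbors as $p$. By the hypothesis, a set of at most $|X|$ nodes meeting all $(X\cup\{p'\})$–$R$ paths must equal $X$. However, the hypothesis also gives a path from $p$ to $R$ avoiding $X\setminus\{p\}$, and replacing $p$ by $p'$ gives a path avoiding $X$. By Menger's theorem, $\Gamma$ therefore has $|X|+1$ $X$–$R$ paths that are disjoint except at $p$. Two start at $p$, and one starts at each node of $X_1=X\setminus\{p\}$. Let $P,P'$ be the first two with $p$ removed, and let $r,r'\in R$ be their ends.

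Obtain $\Gamma_1$ from $\Gamma-p$ by identifying all nodes of $P\cup P'$ to one node $z$. Put $R_1=(R\setminus\{r,r'\})\cup\{z\}$. Suppose $Y$ meets all $X_1$–$R_1$ paths in $\Gamma_1$ and $|Y|\le|X_1|$. The other $|X_1|$ paths are disjoint and avoid $z$, so $z\notin Y$. An $X$–$R$ path of $\Gamma$ that avoids $p$, stopped at its first node in $P\cup P'\cup R$, gives an $X_1$–$R_1$ path of $\Gamma_1$. Hence $Y\cup\{p\}$ meets all $X$–$R$ paths, and $Y=X_1$.

Apply the induction hypothesis to $(\Gamma_1,X_1,R_1)$. Attach each component of $Q_z\setminus\{z\}$ to one of $P,P'$ to which it is adjacent. This gives connected sets $Q_r,Q_{r'}$. Wherever $z$ was a chosen neighbor, replace it by an actual neighbor in $P\cup P'$. Let $v_p,v'_p$ be the first nodes of $P,P'$. Contracting the edge $rr'$ of $p$ in the resulting multigraph gives the forest for $\Gamma_1$. So this multigraph is also a forest. ∎

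For the next two lemmas, fix $k\ge1$, put $\theta=16k+1$, and assume $\operatorname{tw}(G)\ge\theta$. Let $\beta$ be given by Theorem 1. Distinct components of $G-X$ neither intersect nor are joined by an edge. Hence, for $|X|,|Y|\le\theta$,
$$\beta(Y)\cap X=\emptyset\ \Longrightarrow\ \beta(Y)\subseteq\beta(X).\tag{3}$$
In particular, $\beta(Y)\subseteq\beta(X)$ whenever $X\subseteq Y$.

Call a set *large* if it contains some $\beta(Y)$. Call a large set $U$ *tight* if $d(A)>d(U)$ for every large proper subset $A$ of $U$. We need three properties.

**(P1)** If $A$ is large and $d(A)\le\theta$, then $\beta(\partial A)\subseteq A$. Indeed, $A$ is a union of components of $G-\partial A$, and it meets $\beta(\partial A)$ by (3). It follows that a tight set $U$ with $d(U)\le\theta$ equals $\beta(\partial U)$ and is connected. Also, if $A,C$ are large and $d(A)+d(C)\le\theta$, then $A\cap C$ contains $\beta(\partial A\cup\partial C)$ and is large.

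**(P2)** If $A$ is large and $d(A)+|Y|\le\theta$, then $A\setminus Y$ contains a tight set $U$ with $d(U)\le d(A)+|Y|$. Indeed, $\beta(\partial A\cup Y)$ is a large subset of $A\setminus Y$ satisfying this bound. Among the large subsets of $A\setminus Y$ that minimize $d$, take an inclusion-minimal one.

**(P3)** If $U$ is tight, $C$ is large, $d(U)+d(C)\le\theta$ and $U\not\subseteq C$, then $d(U\cup C)\le d(C)-1$. Indeed, every node $v$ satisfies
$$[v\in\partial(U\cap C)]+[v\in\partial(U\cup C)]\le[v\in\partial U]+[v\in\partial C],\tag{4}$$
where brackets denote indicators. Sum over $v$ and use $d(U\cap C)\ge d(U)+1$.

**Lemma 4.** *There is a sign such that, for every large $A$ with $d(A)\le8k$, the graph $G[A]$ has an edge of that sign.*

*Proof.* Otherwise there are two such sets $A_1,A_2$, one without positive edges and one without negative edges. Put $Y=\partial A_1\cup\partial A_2$, so that $|Y|\le\theta-1$. By (P1), the connected set $\beta(Y)\subseteq A_1\cap A_2$ has no edges, so it is a single node $v$. Then (3) makes $\beta(Y\cup\{v\})$ empty, a contradiction. ∎

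Replacing $\sigma$ by $-\sigma$ replaces $K$ by $-K$ and does not change the SC sets. We may therefore assume that the sign in Lemma 4 is positive.

**Lemma 5.** *Every tight set $U$ with $d(U)\le4k$ contains a positive edge $rt$ with the following property. If $C$ is large, $d(C)\le2k+1$, $r\notin C$ and $t\in\partial C$, then $d(U\cup C)\le d(C)-2$.*

*Proof.* For each $p\in\partial U$, choose a neighbor $u_p\in U$. By (P2), there is a tight set $U'\subseteq U$ that avoids all $u_p$ and has $d(U')\le8k$. By Lemma 4, it contains a positive edge $e$, which we regard as a pair of nodes. The set $F=\beta(\partial U\cup e)$ is a component of $G[U\setminus e]$. Since $U$ is connected, some end $r$ of $e$ has a neighbor in $F$. Let $t$ be the other end.

Let $C$ be as in the statement, and suppose $d(U\cup C)\ge d(C)-1$. The set $C'=U\cap C$ is a large proper subset of $U$, so $d(C')\ge d(U)+1$. Summing (4) shows that $d(C')=d(U)+1$ and that (4) is an equality at every node. Since $t\in U$ and $t\in\partial C$, equality at $t$ gives $t\in\partial C'$.

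Next, $t\in U'\setminus C'$ and $d(U')+d(C')\le12k+1$. By (P3), $d(U'\cup C')\le d(U)$, so tightness gives $U'\cup C'=U$. Thus every $u_p$ lies in $C'$, and $\partial U\subseteq\partial C'$. Counting gives $\partial C'=\partial U\cup\{t\}$.

By (P1), $C'$ contains $\beta(\partial U\cup\{t\})$. By (3), this component contains $F$, and hence also its neighbor $r$. This contradicts $r\notin C$. ∎

**Theorem 4.** *For every connected graph $G$ and every fully or partly prescribed sign pattern $\sigma$,*
$$\operatorname{tw}(G)\le16\,\gamma(G,\sigma).$$

*Proof.* Completing $\sigma$ cannot increase $\gamma$, so assume all signs are prescribed. Let $|S|=k$ and $\operatorname{tw}(G)\ge16k+1$. With the notation above, we show that $S$ is not SC.

*Step 1: choice of positive edges.* By (P2) with $A=V$, there is a tight set $H\subseteq V\setminus S$ whose boundary $X=\partial H$ has size $q\le k$. For each $p\in X$, choose a neighbor $h_p\in H$. By (P2), choose a tight set $U_0\subseteq H$ that avoids all $h_p$ and has $d(U_0)\le2k$.

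For $i=0,\dots,q$, take a positive edge $r_it_i$ in $U_i$ from Lemma 5. If $i<q$, take a tight set $U_{i+1}\subseteq U_i\setminus\{r_i,t_i\}$ with $d(U_{i+1})\le d(U_i)+2$. These choices are possible because $d(U_i)\le2k+2i\le4k$. The $q+1$ edges are disjoint. Put
$$R=\{r_0,\dots,r_q\},\qquad T=\{t_0,\dots,t_q\},\qquad\Gamma=G[X\cup H]-T.$$

*Step 2: the hypothesis of Lemma 3.* Let $Y\subseteq V(\Gamma)$ meet all $X$–$R$ paths of $\Gamma$, with $|Y|\le q$. Put $C=\beta(Y\cup T)$. Since $\partial C\subseteq Y\cup T$,
$$d(C)\le|Y|+|T\cap\partial C|\le2k+1.$$
Define $C_{q+1}=C$ and $C_i=C\cup U_i=C_{i+1}\cup U_i$ for $i=q,\dots,0$. Since $t_i\in U_i\setminus C_{i+1}$, successive applications of (P3) give
$$d(C_i)\le d(C_{i+1})-1.\tag{5}$$
In particular, $d(C_0)\le|Y|\le q$.

Suppose $C\cap R=\emptyset$. Whenever $t_i\in\partial C$, we have $t_i\in\partial C_{i+1}$ and $r_i\notin C_{i+1}$, so Lemma 5 improves (5) by one. This gives $d(C_0)\le|Y|-(q+1)<0$, which is impossible. Hence $C$ meets $R$.

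The set $C$ is connected and avoids $Y\cup T$. If it had a node outside $H$, a path in $C$ from $R$ to its first node outside $H$ would contain an $X$–$R$ path of $\Gamma$ avoiding $Y$. So $C\subseteq H$, and $C_0$ is a large subset of $H$ with $d(C_0)\le d(H)$. Tightness gives $C_0=H$. Since $h_p\notin U_0$, every $h_p$ lies in $C$. Therefore $X\subseteq\partial C\setminus T\subseteq Y$, and $Y=X$.

*Step 3: the mode.* Apply Lemma 3 to $(\Gamma,X,R)$. Give $s$ a constant value $\pm1$ on each $Q_r$, so that
$$\sigma_{pv_p}s_{v_p}=-\sigma_{pv'_p}s_{v'_p}\qquad(p\in X).\tag{6}$$
Each condition fixes the relative sign of two sets $Q_r$. These conditions form a forest, so they can all be met.

Put $s_{t_i}=-s_{r_i}$. Extend $s$ over the connected set $H$ by repeatedly giving an unassigned node the value of an assigned neighbor in $H$. Finally, put $s=0$ outside $H$.

The nodes of $X$ are balanced by (6), and the other zero nodes have only zero neighbors. Every domain contains some $r_i$ or $t_i$, so the positive edge $r_it_i$ joins it to a domain of the opposite sign. By Lemma 2, $(s,1)$ has no dedicated set. Since $s|_S=0$, Theorem 3 shows that $S$ is not SC. ∎

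### B. Finding a minimum input set

Label each edge as positive, negative or unprescribed. Let $\Phi(S)$ be the following statement.

> For every set $E_+\subseteq E$ of positive edges consistent with the labels, all disjoint $P,N\subseteq V\setminus S$ with $P\cup N\ne\emptyset$, and each $\tau\in\{-1,0,1\}$, there is $W\subseteq V$ such that:
>
> (a) no edge with both ends in $P$ or both ends in $N$ leaves $W$;
>
> (b) for $s=\mathbf 1_P-\mathbf 1_N$, the set $W$ has a positive term or a negative term, but not both.

Condition (a) says that $W$ is a union of cells. The sign of a term depends only on $\tau$ and on membership in $P$, $N$ and $E_+$. Thus $\Phi$ is a fixed monadic second-order formula. By Theorem 3, it holds exactly for the SC sets. It fails for $S=\emptyset$, as $P=V$, $\tau=0$ shows.

**Algorithm 1.**

1. For $w=1,2,\dots$, run the first algorithm of Theorem 2 until it returns a tree decomposition.
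2. Use the second algorithm of Theorem 2 to find a smallest $S$ satisfying $\Phi$.
3. Attach one external input node to each node of $S$.

**Theorem 5.** *There is a nondecreasing computable function $f$ with the following property. For every connected graph $G$ and every fully or partly prescribed sign pattern, Algorithm 1 returns a minimum SC set in time*
$$f(\operatorname{tw}(G))\,n\ \le\ f(16\gamma)\,n.$$
*On a sym-pactus with at most $b$ bridge edges between consecutive components, the time is at most $f(2b+2)\,n$. If no sign is prescribed, the output is a minimum SSC set.*

*Proof.* Correctness and the first time bound follow from Theorem 2 and the description of $\Phi$. The inequality follows from Theorem 4, and the last statement from Corollary 2.

For a sym-pactus, let $W_i$ be the set of at most $2b$ nodes of $G_i$ that meet bridge edges. If $v_1,\dots,v_l$ are the nodes of $G_i$ in order, use the bags $W_i\cup\{v_1,v_j,v_{j+1}\}$ for $1\le j<l$, or the single bag $\{v_1\}$ if $l=1$. Between the bags of $G_i$ and those of $G_{i+1}$, insert a bag consisting of the ends of the bridge edges joining them. This is a path decomposition of width at most $2b+2$. ∎

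**Remark 1.** With no sign prescribed, Theorem 5 recovers the known tractability of zero forcing [14], [15], which includes the minimization in [1, Theorem 4]. Its new content is the case of prescribed signs. The function $f$ obtained from Theorem 2 grows very quickly, and we do not claim that Algorithm 1 is practical.

The value $c+1$ in [1, Theorem 4] remains optimal for sign controllability in two natural cases.

**Corollary 3.** *Let $G$ be a sym-pactus with $c$ cycle components and one bridge edge between consecutive components. If all edges are positive, or if every cycle contains both signs, then $\gamma\ge c+1$. In these cases $\gamma=c+1$ whenever $Z(G)=c+1$.*

*Proof.* A path Laplacian is singular. In the positive case, the unit-weight Laplacian of a cycle of length $l$, minus $(2-2\cos(2\pi/l))I$, has nullity two. In the mixed case, choose the weights on each cycle so that $\sum_e1/a_e=0$. The kernel of its Laplacian then contains $\mathbf 1$ and a vector with successive differences $1/a_e$.

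The direct sum of these $m$ matrices has nullity at least $m+c$. Each of the $m-1$ bridge edges adds a matrix of rank one, which leaves nullity at least $c+1$. So if $|S|\le c$, some nonzero null vector vanishes on $S$. In the mixed case it is an eigenvector of $K$. In the positive case all zero nodes of its sign vector are balanced, and Corollary 1 applies. The last statement follows from $\gamma\le Z(G)$. ∎

### C. Complexity of the general problem

**Theorem 6.** *Given a connected graph $G$, a sign pattern $\sigma$ and an integer $k$, deciding whether $\gamma(G,\sigma)\le k$ is $\Sigma_2^p$-complete. This holds even if all edges are positive and $V$ is the union of two cliques.*

*Proof.* The question is whether there exists $S$ with $|S|\le k$ such that all modes vanishing on $S$ have a dedicated set. Lemma 1 tests one mode in polynomial time, so the problem lies in $\Sigma_2^p$.

For hardness, let $\psi(\xi,\eta)$ be a CNF formula, with $\xi=(\xi_1,\dots,\xi_\ell)$. Call $\psi$ a *yes-instance* if $\psi(\xi,\cdot)$ is unsatisfiable for some $\xi$. Recognizing yes-instances is $\Sigma_2^p$-complete [23].

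*Step 1: from matrices to graphs.* Let $M$ be a 0/1 matrix with no zero row or column. We identify each row with its support. A set of columns is *free* if these columns are linearly independent in every matrix with the sign pattern of $M$. This is the $\mathcal L$-matrix property of [9]. Let $\nu(M)$ be the largest size of a free set. It is additive over direct sums.

A *balancing* is a nonzero assignment of $-1,0,1$ to the columns that, on each row, either vanishes or takes both signs. The entries of different rows can be chosen independently. Hence a set is free exactly when it contains the support of no balancing. Since $M$ has no zero column, every balancing takes both signs.

Let $G_M$ have a clique on the rows, a clique on the columns, and an edge for each entry $1$ of $M$. Make all edges positive. If $G_M$ has $n$ nodes, then
$$\nu(M)\le n-\gamma\le\max\{\nu(M),\nu(M^{\mathsf T})\}+1.\tag{7}$$
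For the left inequality, the complement in $G_M$ of a free set of columns is SC by Corollary 1.

For the right inequality, let $S$ be SC. The columns outside $S$ form a free set. Otherwise a balancing supported on them, extended by zero, would balance every zero node of $G_M$. In the same way, the rows outside $S$ form a free set for $M^{\mathsf T}$. Finally, one of the two cliques has at most one node outside $S$. Otherwise, placing one $1$ and one $-1$ outside $S$ in each clique would balance every zero node. This proves (7).

*Step 2: from formulas to matrices.* We build a matrix $M_\psi$. It has a column $e$, columns $y_j,z_j$ for each variable $\eta_j$, and columns $p_{i1},\dots,p_{i4}$ for each variable $\xi_i$. Each of these columns $v$ also has a partner column $\bar v$. The rows are as follows.

1. $\{v,\bar v\}$ for each pair of partners.
2. $\{y_j,z_j,e\}$ and $\{y_j,\bar z_j,\bar e\}$ for each $j$.
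3. $\{p_{il},\bar p_{i,l+1},e\}$ for each $i$ and $l=1,2,3$.
4. One row for each clause. It consists of $e$, together with $\bar y_j$ for each literal $\eta_j$, with $y_j$ for each $\neg\eta_j$, with $\bar p_{i1},p_{i2}$ for each $\xi_i$, and with $\bar p_{i3},p_{i4}$ for each $\neg\xi_i$.

Let $u$ be the number of columns. For fixed $i$, assigning $1$ to all $p_{il}$, $-1$ to all $\bar p_{il}$, and $0$ elsewhere is a balancing. A free set therefore omits at least one of these eight columns for each $i$, so $\nu(M_\psi)\le u-\ell$.

Consider a set that omits exactly one column $p_{il_i}$ or $\bar p_{il_i}$ for each $i$, and nothing else. Declare $\xi_i$ true if $l_i\in\{3,4\}$ and false otherwise. Every assignment $\xi$ arises in this way. Let $s$ be a balancing supported in the set. The rows of type 1 give $s(\bar v)=-s(v)$, so $s(p_{il_i})=0$.

If $s(e)=0$, the rows of type 2 give $s(y_j)=s(z_j)=0$, and the rows of type 3 give $s(p_{il})=0$ for all $l$. Then $s=0$, which is excluded. We may thus assume $s(e)=1$.

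The rows of type 3 now hold exactly when $s(p_{il})=\operatorname{sign}(l-l_i)$ for all $i,l$. The rows of type 2 hold for arbitrary values $s(y_j)$ if we take $s(z_j)=-1$. Read $s(y_j)=1,-1,0$ as $\eta_j$ being true, false or unassigned. A row of type 4 holds exactly when it contains a negative column, and this happens exactly when its clause has a true literal.

Hence the set is free if and only if $\psi(\xi,\cdot)$ is unsatisfiable. So $\nu(M_\psi)=u-\ell$ for a yes-instance, and $\nu(M_\psi)\le u-\ell-1$ otherwise.

*Step 3: controlling the transpose.* Let $J$ be the $35\times7$ matrix whose rows are all 4-subsets of seven columns. Up to a global sign, a nonzero assignment has at least one positive column and at most three negative ones. Some row then contains a positive column and no negative column. Thus $\nu(J)=7$.

For any seven rows of $J$, a uniformly random $\pm1$ assignment is constant on at least one of them with probability at most $7/8$, as in Erdős's bound [24]. These rows therefore have a balancing. So some $7\times7$ matrix with their pattern is singular, and its rows are dependent. Thus $\nu(J^{\mathsf T})\le6$.

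Let $M$ be the direct sum of two copies of $M_\psi$ and $2\ell+2$ copies of $J$. Put $\kappa=2(u-\ell)+7(2\ell+2)$. Since $\nu(M_\psi^{\mathsf T})\le\operatorname{rank}M_\psi\le u$,
$$\nu(M^{\mathsf T})\le2u+6(2\ell+2)=\kappa-2.$$
By Step 2, $\nu(M)=\kappa$ for a yes-instance, and $\nu(M)\le\kappa-2$ otherwise. By (7), $\psi$ is a yes-instance if and only if $G_M$ has $\gamma\le n-\kappa$. The construction takes polynomial time. ∎

Suppose a polynomial-time test accepted only SC sets and, in every network, accepted at least one minimum SC set. The problem of Theorem 6 would then lie in NP. So, unless the polynomial hierarchy collapses, no efficiently checkable forcing rule attains $\gamma$ on all graphs.

**Remark 2.** Suppose that an arbitrary diagonal matrix may be added to $K$. Then $S$ fails to control the whole family exactly when some nonzero $s$ with $s|_S=0$ has all its zero nodes balanced. Necessity follows from the eigenvector equations at the zero nodes. For sufficiency, take $x=s$, choose the weights at each zero node to satisfy its equation, and use the diagonal to satisfy the remaining equations.

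This condition is also monadic second-order. Its minimum input number is at least $\gamma$, with equality for positive signs by Corollary 1. Hence Theorems 4–6 hold for this family as well. They also hold if the diagonal of the system matrix varies independently but must be negative, since adding a multiple of $I$ does not affect controllability.

## V. Examples

### A. A sym-pactus with one bridge edge

Join a triangle $\{1,2,3\}$ with positive edges to a triangle $\{4,5,6\}$ with negative edges by a bridge edge $34$ of either sign. Here $c=2$, and strong sign controllability needs three inputs [1, Corollary 5]. We show that $S=\{1,6\}$ is SC.

Suppose that a mode $(s,\tau)$ with $s_1=s_6=0$ has no dedicated set, and first let $\tau\ge0$. Balance at node $6$ gives $s_4=-s_5$. If $s_5\neq0$, then $\{5\}$ is a domain and all its nonzero terms have sign $-s_5$, so it is dedicated. Hence $s_4=s_5=0$. Balance at node $4$ gives $s_3=0$, and balance at node $1$ gives $s_2=0$, contradicting $s\ne0$. For $\tau<0$, exchange the roles of the triangles.

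Thus the value $c+1$ need not be optimal for sign controllability, even on the graphs treated in [1].

### B. A sym-pactus with two bridge edges per link

Take $c$ four-cycles, the $i$th with edges $p_iq_i$, $p_iq'_i$, $p'_iq_i$ and $p'_iq'_i$. Make $p'_iq'_i$ negative and the other three edges positive. For $i<c$, add bridge edges $q_ip_{i+1}$ and $q'_ip'_{i+1}$ of any sign.

The $c+1$ disjoint sets
$$\{p_1,p'_1\},\qquad\{q_i,q'_i,p_{i+1},p'_{i+1}\}\ \ (1\le i<c),\qquad\{q_c,q'_c\}$$
have no dedicated node. Hence $Z(G)\ge c+1=n/4+1$.

In contrast, $S=\{p_1,p'_1\}$ is SC. If $s|_S=0$ and all zero nodes are balanced, then balance at $p_1$ and $p'_1$ gives $s_{q_1}=-s_{q'_1}$ and $s_{q_1}=s_{q'_1}$. Both values therefore vanish. Balance at $q_1$ and $q'_1$ then gives $s_{p_2}=s_{p'_2}=0$, and induction gives $s=0$. So $\gamma\le2$ for every $c$.

## VI. Conclusion

For connected undirected diffusively-coupled networks in which each input acts on one state node, dedicated sets characterize sign controllability exactly. The treewidth is at most sixteen times the minimum number of inputs, for every sign pattern. A minimum input set can therefore be found in linear time when either its size or the treewidth is bounded, while the unrestricted problem is $\Sigma_2^p$-complete. We have not determined the best constant in Theorem 4 or the best function $f$ in Theorem 5.

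## References

[1] N.-J. Park, S.-H. Kwon, Y.-B. Bae, B.-Y. Kim, K. L. Moore, and H.-S. Ahn, "Strong sign controllability of diffusively-coupled networks," arXiv:2205.05275, 2022.

[2] N.-J. Park, S.-H. Kwon, Y.-B. Bae, B.-Y. Kim, K. L. Moore, and H.-S. Ahn, "Composition rules for strong structural controllability and minimum input problem in diffusively-coupled networks," arXiv:2405.05557, 2024.

[3] C.-T. Lin, "Structural controllability," *IEEE Trans. Autom. Control*, vol. 19, pp. 201–208, 1974.

[4] H. Mayeda and T. Yamada, "Strong structural controllability," *SIAM J. Control Optim.*, vol. 17, pp. 123–138, 1979.

[5] N. Monshizadeh, S. Zhang, and M. K. Camlibel, "Zero forcing sets and controllability of dynamical systems defined on graphs," *IEEE Trans. Autom. Control*, vol. 59, pp. 2562–2567, 2014.

[6] C. R. Johnson, V. Mehrmann, and D. D. Olesky, "Sign controllability of a nonnegative matrix and a positive vector," *SIAM J. Matrix Anal. Appl.*, vol. 14, pp. 398–407, 1993.

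[7] M. J. Tsatsomeros, "Sign controllability: Sign patterns that require complete controllability," *SIAM J. Matrix Anal. Appl.*, vol. 19, pp. 355–364, 1998.

[8] C. Hartung, G. Reissig, and F. Svaricek, "Characterization of sign controllability for linear systems with real eigenvalues," in *Proc. Australian Control Conf.*, 2013, pp. 450–455.

[9] V. Klee, R. Ladner, and R. Manber, "Signsolvability revisited," *Linear Algebra Appl.*, vol. 59, pp. 131–157, 1984.

[10] F. Goldberg and A. Berman, "Zero forcing for sign patterns," *Linear Algebra Appl.*, vol. 447, pp. 56–67, 2014.

[11] S. S. Mousavi, M. Haeri, and M. Mesbahi, "Strong structural controllability of signed networks," in *Proc. IEEE Conf. Decision and Control*, 2019, pp. 4557–4562.

[12] Y. Yazıcıoğlu, M. Shabbir, W. Abbas, and X. Koutsoukos, "Strong structural controllability of diffusively coupled networks: Comparison of bounds based on distances and zero forcing," in *Proc. IEEE Conf. Decision and Control*, 2020; arXiv:2008.07495.

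[13] D. D. Row, "A technique for computing the zero forcing number of a graph with a cut-vertex," *Linear Algebra Appl.*, vol. 436, pp. 4423–4432, 2012.

[14] A. Aazami, *Hardness Results and Approximation Algorithms for Some Problems on Graphs*, Ph.D. thesis, University of Waterloo, 2008.

[15] R. Scheffler, "On the parameterized complexity of Grundy domination and zero forcing problems," arXiv:2508.18104, 2025.

[16] F. Barioli et al., "Parameters related to tree-width, zero forcing, and maximum nullity of a graph," *J. Graph Theory*, vol. 72, pp. 146–177, 2013.

[17] P. D. Seymour and R. Thomas, "Graph searching and a min-max theorem for tree-width," *J. Combin. Theory Ser. B*, vol. 58, pp. 22–33, 1993.

[18] L. Lovász, "A generalization of Kőnig's theorem," *Acta Math. Acad. Sci. Hungar.*, vol. 21, pp. 443–446, 1970.

[19] H. L. Bodlaender, "A linear-time algorithm for finding tree-decompositions of small treewidth," *SIAM J. Comput.*, vol. 25, pp. 1305–1317, 1996.

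[20] S. Arnborg, J. Lagergren, and D. Seese, "Easy problems for tree-decomposable graphs," *J. Algorithms*, vol. 12, pp. 308–340, 1991.

[21] B. Brimkov, C. C. Fast, and I. V. Hicks, "Computational approaches for zero forcing and related problems," *European J. Oper. Res.*, vol. 273, pp. 889–903, 2019.

[22] H. E. Robbins, "A theorem on graphs, with an application to a problem of traffic control," *Amer. Math. Monthly*, vol. 46, pp. 281–283, 1939.

[23] C. Wrathall, "Complete sets and the polynomial-time hierarchy," *Theoret. Comput. Sci.*, vol. 3, pp. 23–33, 1976.

[24] P. Erdős, "On a combinatorial problem," *Nordisk Mat. Tidskr.*, vol. 11, pp. 5–10, 1963.

[25] N. Robertson and P. D. Seymour, "Graph minors. X. Obstructions to tree-decomposition," *J. Combin. Theory Ser. B*, vol. 52, pp. 153–190, 1991.
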